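\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,mathtools,amssymb}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}_C}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bv}{\mathbf{v}}

\title[Inner Tolerances for PinT Preconditioners in Flow Control]{Inner Tolerances for Diagonalization-Based Parallel-in-Time Preconditioners in Fluid Flow Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Block circulant preconditioners split a flow control problem into one stationary problem per temporal frequency, and in practice each is solved only to a relative tolerance. We determine how small this tolerance must be in the worst case, for the backward Euler method with timestep $\tau$, horizon $T$, and regularization parameter $\beta$ satisfying $\tau\le\sqrt\beta\le T-\tau$. Below our thresholds, a damped outer iteration converges at a parameter-independent rate for every inner solver. Above them, some linear inner solver makes GMRES stagnate for a prescribed number of steps. For Stokes control with $\tau\to0$, the threshold has order $\tau$ if residuals are measured in the energy norm after the block transformation used by Heinzelreiter and Pearson, and order $1/\log(1/\tau)$ without the transformation. On sufficiently fine meshes, no norm admits a fixed tolerance. For Oseen control, the fourth root of a Reynolds number is added to the logarithm, and a periodic example attains this bound. Tolerances proportional to the shifted frequency suffice in a suitable norm for all stationary divergence-free winds and all viscosities. For Stokes control they require a bounded average number of inner iterations.
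\end{abstract}

\maketitle

\section{Introduction}
The optimality system of a time-dependent control problem couples all time points. One way to parallelize its solution is to precondition it by its time-periodic counterpart, which the fast Fourier transform (FFT) splits into independent blocks. This idea was developed for evolution equations in \cite{MPW} and for parabolic control in, e.g., \cite{WZ,BSM,FH,Garai}. Heinzelreiter and Pearson \cite{HP} carried it over to Stokes and Oseen control.

For flow problems the blocks are too large to factorize. It is reported in \cite{HP} that replacing each block by a robust preconditioner can lead to more than a thousand outer iterations. The authors therefore solve each block by an inner Krylov method to a relative tolerance $\varepsilon$, inside flexible GMRES \cite{Saad}, and find that $\varepsilon=10^{-2}$ works in all their tests. We ask whether a fixed tolerance remains sufficient as the timestep or the viscosity decreases, and if not, what should replace it.

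The analyses in \cite{WZ,BSM,FH,Garai} assume that the preconditioner is applied exactly. The eigenvalue bounds of \cite{HP} allow approximate blocks, but do not locate the outliers, whose number grows with the mesh. For initial value problems, \cite{CSF} gives an upper estimate for the effect of an inner tolerance on an $\alpha$-circulant iteration. General bounds for flexible GMRES are proved in \cite{GN1,GN2}, without reference to a frequency structure. We know of no earlier necessary condition on the tolerances of the frequency blocks.

In this work, we give conditions that are necessary and sufficient up to constants. Put $\gamma=\tau/\sqrt\beta$ and assume $\tau\le\sqrt\beta\le T-\tau$. Informally, a stopping rule is \emph{safe} if a damped outer iteration converges at a universal rate for every inner solver obeying it. It \emph{can stall} if some linear solver obeying it makes GMRES stagnate completely for $m-1$ steps, in any inner product. Let $\kappa=\gamma+\tau\xi_{m^2}$, where $\xi_i$ is the $i$th discrete Stokes eigenvalue.
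\begin{itemize}
\item For Stokes control, measure the residual of the transformed block of \cite{HP} in the norm induced by its preconditioner. This rule is safe for $\varepsilon\le\gamma/192$ and can stall for $\varepsilon\ge1100\kappa$ (Theorem~\ref{thm:T}).
\item Without the transformation, the two bounds become constant multiples of $1/\log(2/\gamma)$ and $1/\log(2/\kappa)$, for $\kappa\le1$ (Theorem~\ref{thm:B}). On sufficiently fine meshes, no norm removes the logarithm (Theorem~\ref{thm:phase}).
\item For Oseen control, $\min\{R,1/\gamma\}^{1/4}$ is added to the logarithm, where $R=\sqrt\beta\|w\|_\infty^2/\nu$ for wind $w$ and viscosity $\nu$. This is sharp for a constant wind on the torus (Theorem~\ref{thm:O}).
\item In the norms of the last two results, tolerances proportional to $\gamma$ plus the modulus of the discrete frequency are safe for all parameters. In total they ask for no more digits than a fixed tolerance (Theorems~\ref{thm:graded} and~\ref{thm:O}).
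\end{itemize}
The reason is that the periodic approximation leaves an impulse in the residual at each end of the time interval. An impulse excites all frequencies equally, and the errors committed at these frequencies can add up coherently at the endpoints.

Section~\ref{sec:problem} introduces the system and the stopping rules. Section~\ref{sec:criteria} derives general criteria for convergence and stagnation. These are applied to the Stokes problem in Section~\ref{sec:stokes} and to the Oseen problem in Section~\ref{sec:oseen}. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Problem formulation}\label{sec:problem}
We minimize $\frac12\|v-v_d\|^2+\frac\beta2\|u\|^2$, with norms in $L^2(\Omega\times(0,T))$, subject to
\[
\partial_tv-\nu\Delta v+w\cdot\nabla v+\nabla p=u+f,\qquad \nabla\cdot v=0,\qquad v(0)=v_0,
\]
and Dirichlet boundary conditions. The wind $w$ is bounded, stationary, and divergence-free. The Stokes problem is the case $w=0$.

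\subsection{Discretization}
We use the discretization of \cite{HP}, with $\tau=T/n_t$ and $n=n_t-1$ interior time points. Let $M$ be the velocity mass matrix, $L$ the matrix of $-\nu\Delta+w\cdot\nabla$, and $B$ the divergence matrix, which has full row rank. The adjoint velocity is $\lambda=\beta u$ and the adjoint pressure is $\mu$. Throughout, we assume
\begin{equation}\label{eq:standing}
n\ge3,\qquad 1/n\le\gamma=\tau/\sqrt\beta\le1 .
\end{equation}
We rename $\beta^{1/4}M^{1/2}v$, $\beta^{-1/4}M^{1/2}\lambda$, $\tau\beta^{1/4}p$, $\tau\beta^{-1/4}\mu$, and $BM^{-1/2}$ as $v,\lambda,p,\mu$, and $B$. After this congruence, the all-at-once matrix acting on $x=(v,\lambda,p,\mu)$ is
\[
\cA=\begin{pmatrix}
\gamma I&E^T\otimes I+I\otimes F^T&0&I\otimes B^T\\
E\otimes I+I\otimes F&-\gamma I&I\otimes B^T&0\\
0&I\otimes B&0&0\\
I\otimes B&0&0&0
\end{pmatrix},\qquad F=\tau M^{-1/2}LM^{-1/2}.
\]
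Here $E\in\mathbb R^{n\times n}$ has $1$ on the diagonal and $-1$ on the subdiagonal. We write $\bv=(v,\lambda)$, denote Euclidean norms by $|\cdot|$, and put $|y|_W^2=y^*Wy$, applied componentwise to pairs. Split $F=H+N$ into its symmetric and skew-symmetric parts. Then $H\succeq0$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:wind}
|Ny|\le\sqrt{\gamma R}\,|y|_H,\qquad R=\sqrt\beta\,\|w\|_\infty^2/\nu .
\end{equation}

The preconditioner $\cP$ is obtained by replacing $E$ with the circulant $C=E-e_1e_n^T$. For $j\in\mathbb Z/n\mathbb Z$, let
\[
\theta_j=2\pi j/n,\qquad d_j=1-e^{-i\theta_j},\qquad \delta_j=\gamma+|d_j|,\qquad \hat r_j=\sum_{k=1}^ne^{-ik\theta_j}r^{(k)} ,
\]
and let $\av$ denote the average over $j$. The system $\cP x=r$ is equivalent to $G_j\hat x_j=\hat r_j$, where $G_j=G[\gamma,d_jI+F]$ and
\[
G[\gamma,Y]=\begin{pmatrix}\gamma I&Y^*&0&B^T\\Y&-\gamma I&B^T&0\\0&B&0&0\\B&0&0&0\end{pmatrix}.
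\]
These matrices are Hermitian, and testing with $(v,-\lambda,0,0)$ shows that they are invertible.

The symbols $\lesssim$ and $\asymp$ hide absolute constants. Since $|d_j|\asymp|j|/n$ for $|j|\le n/2$,
\begin{equation}\label{eq:sums}
\av\frac1{t+|d_j|}\asymp\log\frac2t\quad(1/n\le t\le1),\qquad
\av\frac1{(t+|d_j|)^2}\lesssim\frac1t\quad(t\ge1/n).
\end{equation}

\subsection{Saddle-point systems}
For $W\succ0$, let $P[W]=\diag(W,W,BW^{-1}B^T,BW^{-1}B^T)$, and put $\varphi=(1+\sqrt5)/2$. We need a version of an estimate of Krendl, Simoncini, and Zulehner \cite{KSZ1}.

\begin{lemma}\label{lem:block}
Let $\gamma>0$, $\Re d\ge0$, $H\succeq0$, $G=G[\gamma,dI+H]$, and $W=(\gamma+|d|)I+H$. The eigenvalues of $P[W]^{-1}G$ have moduli in $[\frac14,\varphi]$. The leading $2\times2$ block $A$ of $G$ satisfies $|A\bv|_{W^{-1}}\le|\bv|_W$.
\end{lemma}
\begin{proof}
Relative to $\diag(W,W)$, the eigenvalues of $A$ are $\pm(\gamma^2+|d+h|^2)^{1/2}/(\gamma+|d|+h)$, where $h$ is an eigenvalue of $H$. Their moduli lie in $[3^{-1/2},1]$. The same holds after restriction to $(\ker B)^2$, with $H$ replaced by its compression.

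Scale $G$ symmetrically by $P[W]^{-1/2}$, so that $A$ becomes $\tilde A$ and the constraint rows become orthonormal. The velocity part $y\ne0$ of an eigenvector for the eigenvalue $\eta$ satisfies $\tilde Ay+\eta^{-1}y_1=\eta y$. Here $y=y_0+y_1$, with $y_0$ in the kernel of the constraints and $y_1$ orthogonal to it. Thus $|\eta|\le1+1/|\eta|$, and so $|\eta|\le\varphi$. The off-diagonal blocks of $\tilde A$ in this splitting have norm at most $\sqrt{2/3}$. If $|\eta|\le\frac14$, then
\[
(3^{-1/2}-\tfrac14)|y_0|\le\sqrt{2/3}\,|y_1|,\qquad \tfrac{11}4|y_1|\le\sqrt{2/3}\,|y_0|,
\]
which forces $y=0$.
\end{proof}

\subsection{Stopping rules}
A \emph{stopping rule} consists of tolerances $\varepsilon_j=\varepsilon_{-j}\in[0,1)$ and inner product norms $\|\cdot\|_j$ with $\|\bar r\|_{-j}=\|r\|_j$. The dual norms are denoted by $\|\cdot\|_j'$, and $\|r\|^2=\av\|\hat r_j\|_j^2$. An \emph{inner solver} is any procedure, possibly nonlinear or changing between calls, that maps $r$ to a vector $x=\mathcal S(r)$ with
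\[
\|\hat r_j-G_j\hat x_j\|_j\le\varepsilon_j\|\hat r_j\|_j\quad\text{for all }j .
\]
It is \emph{linear} if $\hat x_j=G_j^{-1}(I-\Delta_j)\hat r_j$ for fixed matrices with $\Delta_{-j}=\bar\Delta_j$. The preconditioned matrix $\cB=\cA\mathcal S$ is then real, and flexible GMRES coincides with GMRES for $\cB$.

We consider two families of norms. For $w=0$, Algorithm~2 of \cite{HP} uses a factorization $G_j=T_jZ_jT_j^*$ from \cite{KSZ2}. In our scaling, with $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\rho_j=(\gamma^2+\sin^2\theta_j)^{1/2}$, it is given blockwise by
\[
T_j=\diag(\Theta_j,J\Theta_j^{-*}J),\quad
\Theta_j=\frac1{\sqrt\gamma}\begin{pmatrix}\gamma&0\\i\sin\theta_j&\rho_j\end{pmatrix},\quad
Z_j=G[1,Y_j],\quad Y_j=\frac{(\Re d_j)I+H}{\rho_j}.
\]
The tolerance is imposed on the system with $Z_j$, which is preconditioned by $\widehat P_j=P[I+Y_j]$. The norm is not specified in \cite{HP}. We take the one that preconditioned MINRES minimizes, and call
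\[
\|r\|_j=|T_j^{-1}r|_{\widehat P_j^{-1}}
\]
the \emph{transformed norm}. For any wind, we also define the \emph{balanced norm}
\[
\|r\|_j=|r|_{P_j^{-1}},\qquad
P_j=\diag\Big(W_j,W_j,\frac{BW_j^{-1}B^T}{1+R},\frac{BW_j^{-1}B^T}{1+R}\Big),\qquad W_j=\delta_jI+H .
\]

Put $q=63/64$. A rule is \emph{safe with constant $K$} if, for every inner solver and right-hand side $b$, the iteration
\begin{equation}\label{eq:outer}
x_{k+1}=x_k+\tfrac18\mathcal S(r_k),\qquad r_k=b-\cA x_k,
\end{equation}
satisfies $\|r_k\|\le Kq^k\|r_0\|$. For a linear solver, unrestarted GMRES in the norm $\|\cdot\|$ then obeys the same bound. All our applications have $K\lesssim1/\gamma$.

Let $m\ge2$ be even. A rule \emph{permits $m$-stagnation} if it admits a linear solver with two properties. First, all $m$th roots of $-1$ are eigenvalues of $\cB$. Second, for every real inner product there is a real $r_0\ne0$ for which the GMRES residuals satisfy $r_0=r_1=\dots=r_{m-1}$. Such a rule is not safe, and GMRES restarted after fewer than $m$ steps never makes progress from $r_0$.

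\section{Criteria for convergence and stagnation}\label{sec:criteria}

\subsection{The endpoint matrix}
For a pair $g=(g_1,g_2)$ of velocity vectors, let $Ug$ have $g_1$ in the first block row at time $n$, $g_2$ in the second block row at time $1$, and zeros elsewhere. Its Fourier coefficients are $U_jg=(g_1,e^{-i\theta_j}g_2,0,0)$, and $U^Tx=\av U_j^*\hat x_j=(v^{(n)},\lambda^{(1)})$. Since $\cA=\cP+UJU^T$,
\begin{equation}\label{eq:action}
\cA\cP^{-1}(Ug+s)=U\big(\cM g+JU^T\cP^{-1}s\big)+s,\qquad \cM=I+JU^T\cP^{-1}U .
\end{equation}
Consider a linear solver and a number $\eta$ that is not an eigenvalue of any $I-\Delta_j$. By the determinant formula for low-rank updates, $\eta$ is an eigenvalue of $\cB$ if and only if
\begin{equation}\label{eq:cap}
\mathcal C(\eta)=I+\av JU_j^*G_j^{-1}(I-\Delta_j)(I-\Delta_j-\eta I)^{-1}U_j
\end{equation}
is singular.

The next proof starts from a discrete form of the endpoint energy identity used for heat control in \cite[Lemma~2.1]{Garai}.

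\begin{lemma}\label{lem:energy}
For every $g$, we have $\Re g^*\cM g\ge\frac12|g|^2$ and $|\cM g-g|\le2|g|$. The velocities of $x=\cP^{-1}Ug$ satisfy
\begin{equation}\label{eq:energy}
\av\big[(\gamma+|d_j|^2)|\hat\bv_j|^2+|\hat\bv_j|_H^2\big]\le15|g|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $z=\cM g-g=(\lambda^{(1)},v^{(n)})$ and $(\lambda^{(n+1)},v^{(0)})=g+z$. In $\cA x=U(g+z)$, test the state equation at time $k$ with $v^{(k)}$ and the adjoint equation with $\lambda^{(k)}$. The pressures drop out, leaving
\begin{align*}
|v^{(k)}|^2-|v^{(k-1)}|^2+|v^{(k)}-v^{(k-1)}|^2+2|v^{(k)}|_H^2&=2\gamma\Re v^{(k)*}\lambda^{(k)},\\
|\lambda^{(k)}|^2-|\lambda^{(k+1)}|^2+|\lambda^{(k)}-\lambda^{(k+1)}|^2+2|\lambda^{(k)}|_H^2&=-2\gamma\Re v^{(k)*}\lambda^{(k)}.
\end{align*}
Let $D\ge0$ be the sum over $k$ of the last two terms on both left-hand sides. Adding all the identities gives $D=|g|^2+2\Re g^*z$, which proves the first claim.

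Next, sum the first identity over the times after $k$ and the second over the times before $k$. This gives $|z|^2\le|\bv^{(k)}|^2+\gamma|\bv|^2$. Averaging over $k$ and using \eqref{eq:standing}, we obtain $|z|^2\le2\gamma|\bv|^2$. Testing $\cP x=Ug$ with $(v,-\lambda,0,0)$ gives $\gamma|\bv|^2\le|g||z|$. Hence $|z|\le2|g|$, $\gamma|\bv|^2\le2|g|^2$, and $D\le5|g|^2$. Finally, $|(Cv,C^T\lambda)|\le\sqrt D+|g|$, so \eqref{eq:energy} follows from Parseval's identity.
\end{proof}

\subsection{A sufficient condition}
The effect of the inner errors on the endpoint values is measured by the following analogue of a Lebesgue constant:
\[
\Lambda=\max_{|g|=|y|=1}\av\big(\varepsilon_j\,\|U_jg\|_j\,\|G_j^{-1}U_jy\|_j'\big).
\]
We also write $\alpha_j=\max_{|g|=1}\|U_jg\|_j$.

\begin{theorem}\label{thm:safe}
A rule with $\max_j\varepsilon_j\le\frac14$ and $\Lambda\le\frac1{24}$ is safe with constant
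\[
K=1+4(\av\alpha_j^2)^{1/2}\max_{|y|=1}\big(\av(\|G_j^{-1}U_jy\|_j')^2\big)^{1/2}.
\]
\end{theorem}
\begin{proof}
The seminorm $[s]=\max_{|y|=1}\av\|\hat s_j\|_j\|G_j^{-1}U_jy\|_j'$ satisfies $|U^T\cP^{-1}s|\le[s]$. Take any splitting $r_0=Ug_0+s_0$, and let $e_k=r_k-\cP\mathcal S(r_k)$. By \eqref{eq:action}, $r_k=Ug_k+s_k$ with
\[
g_{k+1}=(I-\tfrac18\cM)g_k-\tfrac18JU^T\cP^{-1}(s_k-e_k),\qquad s_{k+1}=\tfrac78s_k+\tfrac18e_k .
\]
The stopping rule gives $[e_k]\le\frac14[s_k]+\frac1{24}|g_k|$. Lemma~\ref{lem:energy} gives
\[
|(I-\tfrac18\cM)g|^2=|\tfrac78g-\tfrac18(\cM g-g)|^2\le\tfrac{49+7+4}{64}|g|^2\le(\tfrac{31}{32})^2|g|^2 .
\]
Therefore $\Phi_k=|g_k|+2[s_k]$ satisfies
\[
\Phi_{k+1}\le\tfrac{31}{32}|g_k|+\tfrac{15}8[s_k]+\tfrac38[e_k]\le q\Phi_k .
\]
Moreover, $\|\hat s_{k+1,j}\|_j\le\frac{29}{32}\|\hat s_{k,j}\|_j+\frac1{32}\alpha_j|g_k|$. By induction,
\begin{equation}\label{eq:decay}
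\Phi_k\le q^k\Phi_0,\qquad \|\hat s_{k,j}\|_j\le q^k\big(\|\hat s_{0,j}\|_j+\alpha_j\Phi_0\big).
\end{equation}
With $g_0=0$, this gives $\|\hat r_{k,j}\|_j\le q^k(\|\hat r_{0,j}\|_j+4\alpha_j[r_0])$. The claim follows from the Cauchy--Schwarz inequality applied to $[r_0]$.
\end{proof}

\subsection{Constructing stagnation}
Cyclic shifts are the classical examples of GMRES stagnation, cf.~\cite{GPS}. We show how small inner errors can embed such a matrix in $\cB$. Let $\cV$ be a real Euclidean space of dimension $m^2$. Fix an orthogonal map $Q$ on $\cV$ that has each $m$th root of $-1$ as an eigenvalue of multiplicity $m$. For a real linear map $g$ from $\cV$ to pairs of velocities, put
\[
z(a)=g(a)-\cM g(Q^{-1}a).
\]
All maps are extended linearly to complex $a$.

\begin{lemma}\label{lem:plant}
Suppose that there are a real linear map $s$ and numbers $b_j>0$ such that, for all $j$ and all complex $a$,
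\begin{equation}\label{eq:plant}
JU^T\cP^{-1}s(a)=z(a),\qquad \|U_jg(a)\|_j\ge b_j|a|,\qquad \|\hat s_j(a)\|_j\le\tfrac13\varepsilon_jb_j|a| .
\end{equation}
Then the rule permits $m$-stagnation.
\end{lemma}
\begin{proof}
Let $r(a)=Ug(a)+s(a)$ and $e(a)=s(a-Qa)$. Then $\|\hat r_j(a)\|_j\ge\frac23b_j|a|$ and $\|\hat e_j(a)\|_j\le\frac23\varepsilon_jb_j|a|$. Define $\Delta_j\hat r_j(a)=\hat e_j(a)$, and let $\Delta_j$ vanish on the orthogonal complement of these vectors with respect to $\|\cdot\|_j$. Then $\Delta_j$ has norm at most $\varepsilon_j$ and $\Delta_{-j}=\bar\Delta_j$. By \eqref{eq:action},
\[
\cB r(a)=\cA\cP^{-1}\big(Ug(a)+s(Qa)\big)=r(Qa).
\]
As $r$ is injective, each $m$th root of $-1$ has an eigenspace of dimension at least $m$.

These roots form conjugate pairs $\omega_l,\bar\omega_l$ for $1\le l\le m/2$. Given an inner product, successively choose unit eigenvectors $y_l$ for $\omega_l$ that are orthogonal to $y_1,\bar y_1,\dots,y_{l-1},\bar y_{l-1}$ and to $\bar y_l$. This is possible, because the linear conditions leave at least two complex dimensions and the last condition is one homogeneous quadratic equation. The real vector $r_0=\sum_l(y_l+\bar y_l)$ satisfies
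\[
\langle\cB^kr_0,r_0\rangle=\sum_{\omega^m=-1}\omega^k=0\qquad(0<k<m).
\]
Hence no GMRES step before the $m$th changes the residual.
\end{proof}

Since $U_j^*U_j=I$, the first condition in \eqref{eq:plant} holds for
\begin{equation}\label{eq:s}
\hat s_j(a)=\psi_jG_jU_jJz(a),\qquad\text{where }\psi_j=\psi_{-j}\ge0,\quad\av\psi_j=1 .
\end{equation}

\section{Tolerances for the Stokes control problem}\label{sec:stokes}
In this section $w=0$. Let $\xi_1\le\xi_2\le\cdots$ be the discrete Stokes eigenvalues, including the factor $\nu$. The compression of $H$ to $\ker B$ thus has orthonormal eigenvectors $\phi_i$ with eigenvalues $\tau\xi_i$. Assuming $m^2\le\dim\ker B$, we put
\[
\cV=\operatorname{span}\{\phi_1,\dots,\phi_{m^2}\},\qquad \kappa=\gamma+\tau\xi_{m^2}=\gamma\big(1+\sqrt\beta\,\xi_{m^2}\big).
\]
The difference $H\phi_i-\tau\xi_i\phi_i$ lies in the range of $B^T$ and is absorbed by the pressure. Consequently $JU_j^*G_j^{-1}U_j$ acts on pairs of multiples of $\phi_i$ as the matrix
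\begin{equation}\label{eq:modal}
\frac1{\gamma^2+|\zeta_j|^2}\begin{pmatrix}\zeta_j&-\gamma\\\gamma&\bar\zeta_j\end{pmatrix},\qquad
\zeta_j=e^{i\theta_j}(d_j+\ell)=(1+\ell)e^{i\theta_j}-1,\quad \ell=\tau\xi_i .
\end{equation}
In particular, $\cV\times\cV$ is invariant under $\cM$.

\subsection{The transformed norm}
The columns of $\Theta_j^{-1}$ are $\gamma^{-1/2}(1,-i\sin\theta_j/\rho_j)^T$ and $(0,\sqrt\gamma/\rho_j)^T$. For most $j$ their lengths differ by a factor of order $1/\gamma$, and this imbalance determines the threshold.

\begin{theorem}\label{thm:T}
Consider the Stokes problem with the transformed norms and $\varepsilon_j=\varepsilon$.
\begin{enumerate}
\item[(a)] If $\varepsilon\le\gamma/192$, the rule is safe with $K\le1+32/\gamma$.
\item[(b)] If $\varepsilon\ge1100\kappa$, the rule permits $m$-stagnation.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The squared Frobenius norm of $\Theta_j^{-1}$ is $2/\gamma$, so $\alpha_j^2\le2/\gamma$. Lemma~\ref{lem:block}, applied to $Z_j$, gives $\|G_j^{-1}r\|_j'\le4\|r\|_j$. Hence $\Lambda\le8\varepsilon/\gamma$, and Theorem~\ref{thm:safe} applies.

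(b) Note that $\kappa<1$. By \eqref{eq:modal}, the block $\cM_{12}$ multiplies $\phi_i$ by $-\gamma\av(\gamma^2+|\zeta_j|^2)^{-1}$. The averaged function has the form $(c-c'\cos\theta)^{-1}$ with $c>c'>0$, so its Fourier coefficients are positive. Its discrete average is therefore at least its integral mean, which for $i\le m^2$ equals
\[
(\gamma^2+\ell^2)^{-1/2}\big(\gamma^2+(2+\ell)^2\big)^{-1/2}\ge\frac1{3\kappa}.
\]
Thus $\cM_{12}$ has an inverse on $\cV$ of norm at most $3\kappa/\gamma$. Define
\[
g(a)=\big(a,\ \cM_{12}^{-1}(Qa-\cM_{11}a)\big).
\]
This choice makes $z(a)=(0,z_2)$ with $z_2$ in the complexification of $\cV$. Since $\cM$ has norm at most $3$, we have $|g(a)|\le13(\kappa/\gamma)|a|$ and $|z_2|\le52(\kappa/\gamma)|a|$.

On $\cV$, the Rayleigh quotient of $I+Y_j$ is at most $\chi_j=1+(\Re d_j+\tau\xi_{m^2})/\rho_j$. By the Cauchy--Schwarz inequality, that of $(I+Y_j)^{-1}$ is at least $1/\chi_j$. The first component of $T_j^{-1}U_jg(a)$ is $a/\sqrt\gamma$, so we may take $b_j=(\gamma\chi_j)^{-1/2}$. Moreover,
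\begin{equation}\label{eq:chi}
\av\frac1{\chi_j}\ge\av\frac{|\sin\theta_j|}{|\sin\theta_j|+2-\cos\theta_j}\ge\frac{\av\sin^2\theta_j}{2+\sqrt2}>\frac17 .
\end{equation}
Use \eqref{eq:s} with $\psi_j$ proportional to $1/\chi_j$, so that $\psi_j\chi_j\le7$. Then $T_j^{-1}\hat s_j(a)=\psi_j\sqrt\gamma\,Z_j(z_2,0,0,0)$. As $Bz_2=0$, Lemma~\ref{lem:block} gives
\[
\|\hat s_j(a)\|_j\le\psi_j\sqrt{\gamma\chi_j}\,|z_2|\le364\,\kappa\,b_j|a|\le\tfrac13\varepsilon b_j|a| .
\]
Lemma~\ref{lem:plant} completes the proof.
\end{proof}

The ratio $\kappa/\gamma$ is independent of $\tau$, and it is at most $2$ if $\xi_{m^2}\le\beta^{-1/2}$. For fixed $\varepsilon$ and small $\gamma$, one may take $m^2$ up to the number of Stokes eigenvalues below $\varepsilon/(2200\tau)$. The case $m=12$ already defeats the restart length $10$ used in \cite{HP}.

The errors in Theorem~\ref{thm:T} are constructed for the purpose. However, the amplification also affects simple Krylov iterations. Let $\mathcal I=\{t\in\mathbb R:\frac14\le|t|\le\varphi\}$, and let $\varpi$ be a real polynomial with $\varpi(0)=1$. The preconditioned iteration for $Z_j$ with residual polynomial $\varpi$ has $\Delta_j=T_j\varpi(Z_j\widehat P_j^{-1})T_j^{-1}$. It meets the tolerance $\max_{\mathcal I}|\varpi|$.

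\begin{theorem}\label{thm:poly}
Fix the spatial discretization of the Stokes problem, with $\ker B\ne\{0\}$, and fix $\beta$ and $T>\sqrt\beta$. There is an $\varepsilon_0>0$ such that, if $|\varpi|\le\varepsilon_0$ and $\varpi(t)\ne\varpi(-t)$ throughout $\mathcal I$, then the spectral radius of $\cB$ is at least $c\sqrt n$ for some $c>0$ and all large $n$.
\end{theorem}
\begin{proof}
Constants in this proof may depend on the fixed data. For a function $\chi$ on $\mathcal I$, let
\[
X[\chi]=\av U_j^*T_j^{-*}\chi(\widehat P_j^{-1}Z_j)\widehat P_j^{-1}T_j^{-1}U_j .
\]
As in \eqref{eq:sums}, $\av\rho_j^{-1}\lesssim\log(2/\gamma)$ and $\av\gamma\rho_j^{-2}\lesssim1$. If $|\chi|\le1$, the column lengths of $\Theta_j^{-1}$ therefore give
\begin{equation}\label{eq:X}
X_{11}=O(1/\gamma),\qquad X_{12},X_{21}=O(\log(2/\gamma)),\qquad X_{22}=O(1).
\end{equation}
Now let $\chi(t)=(1-\varpi(t))/t$. We have $X_{22}[1/t]=\cM_{12}$, whose norm is at least $1/(3+3\sqrt\beta\xi_1)$ for large $n$, by the preceding proof. For small $\varepsilon_0$, the Hermitian matrix $X_{22}[\chi]$ thus stays away from zero.

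Conjugation by two diagonal copies of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ fixes $\widehat P_j$ and reverses the sign of $Z_j$. For the odd part of $\chi$, the velocity block of $\chi(\widehat P_j^{-1}Z_j)\widehat P_j^{-1}$ hence has the form $\left(\begin{smallmatrix}V&V'\\V'&-V\end{smallmatrix}\right)$. It contributes $\av\gamma\rho_j^{-2}V=O(1)$ to $X_{11}$. The even part of $\chi$ has one strict sign on $\mathcal I$. Also, $\av(I+Y_j)^{-1}\succeq\frac17I$ once $H\preceq I$, as in \eqref{eq:chi}. Every sequence $n\to\infty$ therefore has a subsequence on which $\gamma X_{11}[\chi]$ tends to a definite matrix $A_1$ and $X_{22}[\chi]$ tends to a Hermitian matrix $A_2\ne0$. The product $A_1A_2$ has a nonzero eigenvalue.

In \eqref{eq:cap}, we have $\mathcal C(\eta)=I+JX[\chi/(1-\varpi-\eta)]$. Set $\eta=\omega/\sqrt\gamma$ and conjugate by $\diag(I,\sqrt\gamma I)$. By \eqref{eq:X}, $\det\mathcal C(\omega/\sqrt\gamma)\to\det(I-\omega^{-2}A_1A_2)$, locally uniformly for $\omega\ne0$. Hurwitz's theorem yields eigenvalues $\eta$ of $\cB$ for which $\sqrt\gamma\,\eta$ has a nonzero limit. Since $n\gamma\to T/\sqrt\beta$, the claim follows.
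\end{proof}

For example, $\varpi(t)=(1-t/2)(1-t^2/3)^k$ satisfies the hypotheses for all large $k$.

\subsection{The balanced norm}
Without the transformation, we can characterize arbitrary profiles of tolerances.

\begin{theorem}\label{thm:B}
Consider the Stokes problem with the balanced norms.
\begin{enumerate}
\item[(a)] If $\max_j\varepsilon_j\le\frac14$ and $\av\dfrac{\varepsilon_j}{\gamma+|d_j|}\le\dfrac1{96}$, the rule is safe with $K\lesssim\log(2/\gamma)$.
\item[(b)] If $\av\dfrac{\varepsilon_j}{\kappa+|d_j|}\ge12$, the rule permits $m$-stagnation.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have $\alpha_j^2\le1/\delta_j$ and, by Lemma~\ref{lem:block}, $\|G_j^{-1}r\|_j'\le4\|r\|_j$. Thus $\Lambda\le4\av\varepsilon_j/\delta_j$. Apply Theorem~\ref{thm:safe} and \eqref{eq:sums}.

(b) Let $g(a)=(a,0)$, so that $|z(a)|\le4|a|$. The Rayleigh quotient of $W_j$ on $\cV$ is at most $\chi_j=\kappa+|d_j|$, so we may take $b_j=\chi_j^{-1/2}$. Use \eqref{eq:s} with $\psi_j$ proportional to $\varepsilon_j/\chi_j$. Then $\psi_j\chi_j\le\varepsilon_j/12$, and Lemma~\ref{lem:block} gives $\|\hat s_j(a)\|_j\le4\psi_j\sqrt{\chi_j}\,|a|\le\frac13\varepsilon_jb_j|a|$. Apply Lemma~\ref{lem:plant}.
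\end{proof}

By \eqref{eq:sums}, the threshold for a constant tolerance has order $1/\log(1/\tau)$ as $\tau\to0$. To see whether another norm could do better, consider the pure phase error
\begin{equation}\label{eq:phase}
\hat x_j=(1-i\varepsilon\sigma_j)G_j^{-1}\hat r_j,\qquad\sigma_j=\operatorname{sgn}\sin\theta_j .
\end{equation}
Its relative residual and its relative error are at most $\varepsilon$ in every norm.

\begin{theorem}\label{thm:phase}
Take a sequence of Stokes problems with the inner solver \eqref{eq:phase}, and in each select a number $\ell=\tau\xi_i$. Suppose that
\[
\gamma/\ell\to0,\qquad \varepsilon\to\varepsilon_*,\qquad \frac\varepsilon\pi\log\Big(1+\frac2\ell\Big)\to t\in(0,\infty).
\]
Then each root of $\eta^2-(2-t)\eta+1+\varepsilon_*^2$ is a limit of eigenvalues of $\cB$.
\end{theorem}
\begin{proof}
The matrix \eqref{eq:modal} differs from $\diag(1/\bar\zeta_j,1/\zeta_j)$ by $O(\gamma/|\zeta_j|^2)$. The average of this difference is $O(\gamma/\ell)$, by \eqref{eq:sums}. As a function of $\theta$, we have $1/\zeta=\sum_{k\ge1}(1+\ell)^{-k}e^{-ik\theta}$. Its maximum and total variation are $O(1/\ell)$, so its Riemann sums over half periods have error $O(1/(n\ell))=O(\gamma/\ell)$. Termwise integration gives
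\[
\frac1{2\pi}\int_0^\pi\frac{d\theta}\zeta=-\frac1{2\pi}\int_{-\pi}^0\frac{d\theta}\zeta=-\frac i{2\pi}\log\Big(1+\frac2\ell\Big).
\]
In \eqref{eq:cap}, the matrix \eqref{eq:modal} is multiplied by $(1-i\varepsilon\sigma_j)/(1-i\varepsilon\sigma_j-\eta)$. The values of this factor for $\sigma_j=1$ and $\sigma_j=-1$ differ by $2i\varepsilon\eta/((1-\eta)^2+\varepsilon^2)$. Hence the restriction of $\mathcal C(\eta)$ to the selected mode tends to
\[
I+\frac{t\eta}{(1-\eta)^2+\varepsilon_*^2}\diag(-1,1),
\]
locally uniformly away from $1$ and $1\pm i\varepsilon_*$. The stated roots avoid these points and are zeros of the second diagonal entry. Hurwitz's theorem applies.
\end{proof}

Fix $\varepsilon>0$ and let $\tau\to0$, refining the mesh so that the numbers $\tau\xi_i$ become dense in $(0,\infty)$. The eigenvalues of $\cB$ then accumulate on the entire negative real axis and on the arc $\{|\eta|^2=1+\varepsilon^2,\ \Re\eta\le1\}$, which almost encircles the origin.

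For a quantitative statement, it suffices that the meshes have an eigenvalue with $\tau\xi_i\asymp\sqrt\gamma$. The choice $\varepsilon=13/\log(1/\gamma)$ then gives $t=13/(2\pi)>2$, so that $\cB$ has an eigenvalue with negative real part. Consequently, for small $\gamma$, a constant tolerance of at least $13/\log(1/\gamma)$ is not safe in any norm.

\subsection{Graded tolerances}
Theorem~\ref{thm:B} shows that only the low frequencies need high accuracy. There are few of them, so robustness can be restored without increasing the order of the work. In the next statement we return to the unscaled variables, and write $\|v\|_\tau^2=\tau\sum_k|v^{(k)}|_M^2$.

\begin{theorem}\label{thm:graded}
For the Stokes problem, solve each block $G_j$ by MINRES with preconditioner $P[W_j]$, zero initial guess, and tolerance $\varepsilon_j=\delta_j/96$ in the balanced norm. This rule is safe, and one outer step takes at most $36n$ MINRES steps in total. For homogeneous boundary data and $x_0=0$, the iterates \eqref{eq:outer} and the discrete optimum $(v,u)$ satisfy
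\[
\|v-v_k\|_\tau+\sqrt\beta\,\|u-u_k\|_\tau\lesssim q^k\big(\|v_d\|_\tau+\sqrt\beta\,\|f\|_\tau+\beta^{1/4}|v^{(0)}|_M\big),
\]
where $v^{(0)}$ is the discrete initial velocity.
\end{theorem}
\begin{proof}
Safety follows from Theorem~\ref{thm:B}. By Lemma~\ref{lem:block} and the standard MINRES bound \cite[Chapter~4]{ESW}, $2l$ steps reduce the residual by a factor of at most $2\vartheta^l$, where $\vartheta=(4\varphi-1)/(4\varphi+1)$. Since $\prod_{j\ne0}|d_j|=n$, we have $\prod_j\delta_j\ge n\gamma\ge1$. The average number of steps is thus at most $2+2\log192/\log(1/\vartheta)<36$.

For the error bound, we work in scaled variables. Put the initial velocity into $g_0$ and the remaining data into $s_0$. The right-hand side of the claim is comparable to $q^kD_0$, where $D_0=|g_0|+\gamma^{-1/2}|s_0|$. By \eqref{eq:sums}, $[s_0]\le4\av|\hat s_{0,j}|/\delta_j\lesssim\gamma^{-1/2}|s_0|$, so $\Phi_0\lesssim D_0$.

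By \eqref{eq:action}, the error equals $\cP^{-1}Ug'+\cP^{-1}s_k$, where $\cM g'=g_k-JU^T\cP^{-1}s_k$. We must bound $\gamma|\bv|^2$ for both terms. Lemma~\ref{lem:energy} gives $|g'|\le2\Phi_k$, and hence the bound $60\Phi_k^2$ for the first. For the second, Lemma~\ref{lem:block}, \eqref{eq:decay}, and \eqref{eq:sums} give
\[
\gamma|\bv|^2\le16\av\frac\gamma{\delta_j}\|\hat s_{k,j}\|_j^2
\le16q^{2k}\av\frac\gamma{\delta_j^2}\big(|\hat s_{0,j}|+\Phi_0\big)^2\lesssim q^{2k}D_0^2 .\qedhere
\]
\end{proof}

If $P[W_j]$ is replaced by a uniformly spectrally equivalent preconditioner, only the number $36$ changes. The bound on the work for an individual block is largest at $j=0$, where it is $O(\log(2/\gamma))$ steps.

\section{Tolerances for the Oseen control problem}\label{sec:oseen}
With a wind, a temporal frequency can resonate with a transported spatial mode. The norm of $G_j^{-1}$ then need not decay like $1/\delta_j$, and we rely on the averaged estimate \eqref{eq:energy} instead. Define
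\[
R_*=\min\{R,1/\gamma\},\qquad \mathcal L=\log(2/\gamma)+R_*^{1/4}.
\]
The cap $1/\gamma$ reflects the numerical dissipation of the backward Euler method.

\begin{theorem}\label{thm:O}
There are absolute constants $c_0,c_1>0$ such that the following holds for the balanced norms.
\begin{enumerate}
\item[(a)] For every Oseen problem of Section~\ref{sec:problem}, a constant tolerance $\varepsilon\le c_0/\mathcal L$ is safe, and so are the graded tolerances $\varepsilon_j=c_0\delta_j$. In both cases $K\lesssim1/\gamma$.
\item[(b)] Let $n$ and $\gamma$ satisfy \eqref{eq:standing}, and let $R\ge m^4$. There is an Oseen problem with these parameters, with constant wind on the two-dimensional torus and a Fourier discretization in space, for which every constant tolerance $\varepsilon\ge c_1/\mathcal L$ permits $m$-stagnation.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $|y|=1$ and $\hat x_j=G_j^{-1}U_jy$, and put $a_j=|\hat\bv_j|$ and $h_j=|\hat\bv_j|_H$. The momentum equations, Lemma~\ref{lem:block}, and \eqref{eq:wind} give
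\[
|(B^T\hat p_j,B^T\hat\mu_j)|_{W_j^{-1}}\le\delta_j^{-1/2}+(1+\sqrt R)\,|\hat\bv_j|_{W_j}.
\]
Hence $\|\hat x_j\|_j'\le\delta_j^{-1/2}+3(\delta_j^{1/2}a_j+h_j)$. With $\alpha_j^2\le1/\delta_j$ and \eqref{eq:energy}, this yields $K\lesssim1/\gamma$ in Theorem~\ref{thm:safe}, as well as
\begin{equation}\label{eq:LO}
\Lambda\lesssim\max_{|y|=1}\av\varepsilon_j\big(\delta_j^{-1}+a_j+h_j^2\big).
\end{equation}
Since $\delta_j\le3$ and $\delta_j^2\le2(\gamma+|d_j|^2)$, estimate \eqref{eq:energy} gives $\Lambda\lesssim c_0$ for the graded tolerances.

For a constant tolerance, it remains to show that $\av a_j\lesssim\mathcal L$. First, by \eqref{eq:energy} and \eqref{eq:sums},
\[
\av a_j\lesssim\big(\av(\gamma+|d_j|^2)^{-1}\big)^{1/2}\lesssim\gamma^{-1/4}.
\]
Second, test the state equation with $\hat v_j$ and the adjoint equation with $\hat\lambda_j$. As $\Re d_j\ge0$, we obtain $|d_j|a_j\le1+\gamma a_j+\sqrt{\gamma R}\,h_j$. Put $t=4\gamma\sqrt{1+R}$. For $\delta_j>t$, it follows that $a_j\le2(1+\sqrt{\gamma R}\,h_j)/\delta_j$. The other indices form a fraction $O(t)$ of the total. Applying the Cauchy--Schwarz inequality to both groups gives
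\[
\av a_j\lesssim\sqrt{t/\gamma}+\log(2/\gamma)+\sqrt{\gamma R/t}\lesssim\log(2/\gamma)+R^{1/4}.
\]
Thus $\Lambda\lesssim\varepsilon\mathcal L$ by \eqref{eq:LO}. For small $c_0$, Theorem~\ref{thm:safe} applies in both cases.

(b) Let $n_b=\lceil n\gamma\rceil\le2n\gamma$. On $(\mathbb R/2\pi\mathbb Z)^2$, take $w=(w_1,0)$ with $\tau w_1=2\pi n_b/n$. Choose $\nu$ to obtain the given $R$, so that $\tau\nu\le16\pi^2\gamma/R$. Use mean-free pressures and enough Fourier modes to include those below. Section~\ref{sec:criteria} applies, since it only requires $H\succeq0$ and full row rank of $B$. The normalized divergence-free modes $\phi_k$, with $\phi_{-k}=\bar\phi_k$, satisfy
\[
F\phi_k=f_k\phi_k,\qquad F^T\phi_k=\bar f_k\phi_k,\qquad f_k=\tau\nu|k|^2+2\pi i\,n_bk_1/n .
\]
Hence $\cM$ preserves each mode. If $\varepsilon\mathcal L\ge c_1$, then one of the following two cases occurs.

Suppose that $\varepsilon\log(2/\gamma)\ge c_1/2$. The shear modes $(\cos k_2x_2,0)$ with $1\le k_2\le m^2$ are unaffected by the wind, and their eigenvalues are at most $16\pi^2\gamma$. For large $c_1$, the proof of Theorem~\ref{thm:B}(b) applies to their span.

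Suppose instead that $\varepsilon R_*^{1/4}\ge c_1/2$. As $\varepsilon<1$, for large $c_1$ the integer $l_*=\lfloor\sqrt{R_*}/8\rfloor$ is at least $\sqrt{R_*}/16$. For $a\in\cV=\mathbb R^{m^2}$, let
\[
g(a)=\Big((2l_*)^{-1/2}\sum_{k_1=1}^{l_*}\sum_{k_2=1}^{m^2}a_{k_2}(\phi_k+\phi_{-k}),\ 0\Big),
\]
and let $\Pi_l$ project onto the modes with $k_1=l$. Then $|g(a)|=|a|$ and $|\Pi_lz(a)|\le4(2l_*)^{-1/2}|a|$.

Assign to $l=1,\dots,l_*$ the frequency bands $I_l=\{-ln_b,\dots,-ln_b+n_b-1\}$ and $I_{-l}=-I_l$. They are disjoint modulo $n$, because $l_*n_b\le n/4$. Define
\[
\hat s_j(a)=\frac n{n_b}G_jU_jJ\,\Pi_lz(a)\quad\text{for }j\in I_l,
\]
and $\hat s_j(a)=0$ outside the bands. This map is real and satisfies the first condition in \eqref{eq:plant}.

For $j\in I_l$ and a mode in use with $k_1=l$, we have
\[
|\theta_j+2\pi n_bl/n|\lesssim\gamma,\qquad |d_j-i\theta_j|\le\theta_j^2/2\lesssim\gamma,\qquad \tau\nu|k|^2\lesssim\gamma .
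\]
Therefore $|d_j+f_k|\lesssim\gamma$, and $G_j$ has norm $O(\gamma)$ on this mode. Since $n/n_b\le1/\gamma$, we get $|\hat s_j(a)|\lesssim R_*^{-1/4}|a|$. Every $W_j$ acts on each mode in use as a scalar comparable to $\delta_j$, and the divergence rows of $\hat s_j(a)$ vanish. For large $c_1$, the remaining conditions in \eqref{eq:plant} thus hold with $b_j\asymp\delta_j^{-1/2}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under assumption \eqref{eq:standing}, a fixed relative tolerance for the frequency blocks does not guarantee a robust outer iteration. The accuracy that is required depends on the norm, the timestep, and the Reynolds number, and we have determined its order in the cases above. A remedy is to measure residuals in the balanced norm and to choose tolerances proportional to $\gamma+|d_j|$.

The results are worst-case statements in exact arithmetic, with constants that we have not optimized, and we report no numerical experiments. They are consistent with the tests in \cite{HP}, where $\gamma>0.03$. We have not shown that the particular errors made by an inner GMRES iteration cause stagnation. For nonlinear inner solvers, our convergence guarantee covers the iteration \eqref{eq:outer}, and its extension to flexible GMRES remains open. For the Oseen problem, we have bounded the required accuracy of the block solves, but not their cost.

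\end{document}
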